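\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\nm}[1]{\|#1\|_{\E}}

\title{A Short Convergence Proof for\\ Federated Conditional Stochastic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wu et al.\ proposed three federated algorithms for nonconvex conditional stochastic optimization. Their main result is that the variance-reduced one, Acc-FCSG-M, reaches an $\epsilon$-stationary point with $O(\epsilon^{-5})$ samples and $O(\epsilon^{-2})$ communication rounds. We prove their convergence inequality and these complexities in about a page. One weighted sum controls both the sampling noise and the disagreement between workers, and one linear inequality bounds that sum. The guarantees for the other two algorithms take a paragraph each. Our argument accounts for the jump of the local models at averaging steps, which the original proof omits. We show that, because of this jump, the rate claimed for constant batch sizes is false. It becomes true if one batch per round is enlarged, which at most doubles the number of samples.
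\end{abstract}

\section{Introduction}

In meta-learning, invariant learning and AUPRC maximization, a loss is applied to a conditional expectation. When the data are held by $N$ workers, this leads to the problem
\begin{equation}\label{eq:problem}
\min_{x\in\mathbb R^d}F(x):=\frac1N\sum_{n=1}^NF^n(x),\qquad
F^n(x):=\E_{\xi}f^n_{\xi}\big(\E_{\eta\mid\xi}\,g^n_{\eta}(x,\xi)\big),
\end{equation}
where the law of $(\xi,\eta)$ may depend on $n$. Wu et al.~\cite{wu} analyzed three methods for \eqref{eq:problem}, called FCSG, FCSG-M and Acc-FCSG-M, in which the workers communicate once every $q$ steps. Their main result \cite[Theorem 4.7 and Corollary 4.8]{wu} concerns Acc-FCSG-M. Its proof uses a potential function to combine a descent inequality, an error recursion quoted from \cite{stem}, and a recursion with memory for the disagreement between the workers' gradient estimators. The last of these needs a heterogeneity lemma and several pages of computation. How much of this is necessary?

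The estimation error and the disagreement have a common cause, namely the increments that the workers add to their estimators. We therefore bound the increments directly. The contributions are as follows.
\begin{itemize}
\item[1)] We give a short, self-contained proof of a bound for Acc-FCSG-M (Theorem~\ref{thm:acc}). It needs no potential function, heterogeneity estimate or Gronwall-type argument. It contains \cite[Theorem 4.7]{wu} with the printed constants and step-size range. It also yields $O(N^{-1}\epsilon^{-5})$ samples per worker and $O(\epsilon^{-2})$ rounds for the unmodified algorithm.
\item[2)] We show that one claim of \cite{wu} is false: the rate for the constant-batch tuning of their Corollary 4.8 (Theorem~\ref{thm:lower}). We prove that corollary when the batch is $q$ times larger at averaging steps, and we show that a factor of this order is necessary for that tuning.
\item[3)] The same preliminaries give the theorems of \cite{wu} for FCSG and FCSG-M, with smaller constants.
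\end{itemize}

\section{Related Work}

\subsection{Conditional Stochastic Optimization}
Hu, Chen and He~\cite{saa} analyzed sample average approximation for \eqref{eq:problem} on one machine. Hu et al.~\cite{bsgd} introduced the biased gradient estimator used below. They obtained nonconvex sample complexities of $O(\epsilon^{-6})$ without variance reduction and $O(\epsilon^{-5})$ with it. Lemma~\ref{lem:oracle} is theirs, and we include its proof. The federated algorithms are due to \cite{wu}.

\subsection{Local Updates and Variance Reduction}
Acc-FCSG-M uses the STORM, or hybrid, estimator \cite{storm,hybrid}, with the averaging scheme and the proof strategy of STEM~\cite{stem}. Cheng et al.~\cite{cheng} analyzed a different method, whose local directions are anchored at the previous global model. Their analysis and its recent adaptation \cite{zhao} estimate the estimator error, the drift and the first local step separately. For a decentralized method, Xin, Khan and Kar~\cite{xin} sum their inequalities over time instead of building a potential function, and we do the same. They couple four recursions, for the averaged error, the local errors, the consensus error and the tracking error. Our argument has a single inequality to solve.

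Using one large batch per round is not our idea. It appears in BVR-L-SGD~\cite{murata} and CE-LSGD~\cite{patel}, and Local MixVR~\cite{mixvr} corrects STORM estimators with a minibatch after each synchronization. Our proof for FCSG is the bounded-gradient argument of Yu, Yang and Zhu~\cite{yu} with a bias term added. For FCSG-M we also split the momentum error into noise and lag, as in \cite{nigt}. To our knowledge, the weighted estimate of Lemma~\ref{lem:key} and the counterexample are new.

\section{Preliminary}

A sample at worker $n$ consists of $\xi$ and $m$ independent draws $\eta_j$ from $P(\eta\mid\xi)$. It defines
\[
\hat g(x)=\frac1m\sum_{j=1}^mg^n_{\eta_j}(x,\xi),\qquad
H^n(x)=\nabla\hat g(x)^\top\nabla f^n_\xi(\hat g(x)),\qquad
h^n(x)=\E H^n(x).
\]
At time $t$, worker $n$ forms the mean $H^n_t$ of $b_t$ copies of $H^n$. All copies are independent, across workers and times as well. We write $\E_t$ for expectation given the samples drawn before time $t$.

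For a family $z=(z^1,\dots,z^N)$ of random vectors, put
\[
\bar z=\frac1N\sum_nz^n,\qquad z^\perp=(z^n-\bar z)_n,\qquad \nm z^2=\frac1N\sum_n\E\|z^n\|^2 .
\]
A single vector is identified with a constant family. Then $\nm\cdot$ is an $L^2$ norm, and $\nm z^2=\nm{\bar z}^2+\nm{z^\perp}^2$. We abbreviate $(H^n_t(z^n))_n$ to $H_t(z)$.

\begin{table}[t]
\centering
\caption{Cost of reaching $\E\|\nabla F\|^2\le\epsilon^2$, for $N\le1/\epsilon$. The outer batch size is $b$ at local steps and $b'$ at averaging steps. The algorithms of \cite{wu} have $b'=b$.}\label{tab}
\smallskip
\begin{tabular}{llcc}
\toprule
Algorithm & Setting & Samples per worker & Rounds\\
\midrule
FCSG, FCSG-M & $b'=b=O(1)$ & $O(N^{-1}\epsilon^{-6})$ & $O(\epsilon^{-3})$\\
Acc-FCSG-M & $b'=b$, $q=O(1)$ & $O(N^{-1}\epsilon^{-5})$ & $O(\epsilon^{-2})$\\
Acc-FCSG-M & $b'=qb$, $b=O(1)$ & $O(N^{-1}\epsilon^{-5})$ & $O(\epsilon^{-2})$\\
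\bottomrule
\end{tabular}
\end{table}

\subsection{Assumptions}
The following hold throughout, for all $n$, $\xi$, $\eta$ and $x$.

\begin{assumption}[Smoothness]\label{as:1}
The maps $\nabla f^n_\xi$ and $\nabla g^n_\eta(\cdot,\xi)$ are Lipschitz with constants $S_f$ and $S_g$.
\end{assumption}
\begin{assumption}[Bounded gradient]\label{as:2}
$\|\nabla f^n_\xi\|\le L_f$ and $\|\nabla g^n_\eta(\cdot,\xi)\|\le L_g$.
\end{assumption}
\begin{assumption}[Bounded variance]\label{as:3}
$\E_{\eta\mid\xi}\|g^n_\eta(x,\xi)-\E_{\eta\mid\xi}g^n_\eta(x,\xi)\|^2\le\sigma_g^2$.
\end{assumption}

We set
\[
L=S_gL_f+S_fL_g^2,\qquad G=L_fL_g,\qquad \delta=L_gS_f\sigma_g/\sqrt m .
\]
The constant $L$ is called $S_F$ in \cite{wu}. That paper displays the first two assumptions under expectations. We read them sample by sample, because separate moment bounds on $\nabla f$ and $\nabla g$ do not bound the second moment of their product. Our proofs use the assumptions only through Lemma~\ref{lem:oracle}, whose conclusions the proofs in \cite{wu} also use.

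\section{Algorithms and Their Guarantees}

Let $W_tz=\bar z$ if $q\mid t$, and $W_tz=z$ otherwise. All workers start at the same point $x_0$. Each of the three algorithms sets $v_0=d_0=H_0(x_0)$ and, for $t\ge1$,
\begin{equation}\label{eq:alg}
x_t=W_t(x_{t-1}-\alpha v_{t-1}),\qquad v_t=(1-\beta)W_tv_{t-1}+d_t .
\end{equation}
They differ in the weight $\beta\in(0,1]$ and the increment $d_t$. Our $v_t$ is the $u_{t+1}$ of \cite{wu}, taken before averaging. The batch sizes are $b_0=B$ and, unless stated otherwise, $b_t=b$ for $t\ge1$. We bound $A_T$ in terms of $\Delta$, where
\[
A_T=\frac1T\sum_{t=0}^{T-1}\E\|\nabla F(\bar x_t)\|^2,\qquad \Delta=F(x_0)-\E F(\bar x_T).
\]
For the complexities in Table~\ref{tab} we assume $\inf F>-\infty$, so that $\Delta$ is bounded above.

\subsection{Federated Conditional Stochastic Gradient (FCSG)}
Here $\beta=1$ and $d_t=H_t(x_t)$. The following implies \cite[Theorem 4.1]{wu}.

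\begin{theorem}\label{thm:sgd}
If $\alpha\le1/L$, then FCSG satisfies
\[
A_T\le\frac{2\Delta}{\alpha T}+2\delta^2+\frac{\alpha LG^2}{N}+2(q-1)^2\alpha^2L^2G^2 .
\]
\end{theorem}

\subsection{Federated Conditional Stochastic Gradient with Momentum (FCSG-M)}
Here $d_t=\beta H_t(x_t)$. The following implies \cite[Theorem 4.4]{wu}.

\begin{theorem}\label{thm:mom}
If $\alpha\le1/(6L)$ and $\beta=5L\alpha$, then FCSG-M satisfies
\[
A_T\le\frac{2\Delta}{\alpha T}+4\delta^2+\frac{4G^2}{\beta BNT}+\frac{4\beta G^2}{Nb}+4(q-1)^2\alpha^2L^2G^2 .
\]
\end{theorem}

\begin{remark}
For $\alpha=\frac1{6L}\sqrt{N/T}$ and $q=(T/N^3)^{1/4}$, both bounds are $O((NT)^{-1/2}+1/m)$. Taking $T\asymp N^{-1}\epsilon^{-4}$ and $m\asymp\epsilon^{-2}$ gives the first row of Table~\ref{tab}.
\end{remark}

\subsection{Acc-FCSG-M}
Here
\[
d_t=H_t(x_t)-(1-\beta)H_t(x_{t-1}).
\]
We allow a separate batch size $b_t=b'$ at the averaging times $t=q,2q,\dots$; Algorithm 2 of \cite{wu} is the case $b'=b$. Put
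\[
b_*=\min\{b,\,b'/q\},\qquad \zeta=\nm{v_0^\perp}\le G .
\]
If $v_0=d_0$ is averaged over the workers before the first step, as in \cite{stem}, all our arguments apply with $\zeta=0$.

\begin{theorem}\label{thm:acc}
Let $\alpha\le1/(6qL)$ and $\beta=c\alpha^2\le1$, where $c\ge30L^2/(b_*N)$. Then Acc-FCSG-M satisfies
\begin{equation}\label{eq:main}
A_T\le\frac{2\Delta}{\alpha T}+\frac{2G^2}{\beta BNT}+\frac{c^2\alpha^2G^2}{5L^2}+3\delta^2+\frac{6q\zeta^2}{5T}.
\end{equation}
\end{theorem}

The statement of \cite[Theorem 4.7]{wu} takes $\beta=5L\alpha$. Its proof and its corollary take $\beta=c\alpha^2$ with $c=30L^2/(bN)$. We treat both choices, always with $c=\beta/\alpha^2$. The first choice makes the bound uninformative, since the third term of \eqref{eq:wu} below then exceeds $G^2$. The rates come from the second.

\begin{corollary}\label{cor:wu}
Let $\alpha\le1/(6qL)$. The inequality of \cite[Theorem 4.7]{wu},
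\begin{equation}\label{eq:wu}
A_T\le\frac{2\Delta}{\alpha T}+\frac{3G^2}{\beta BNT}+\frac{13c^2\alpha^2G^2}{6L^2}+3\delta^2+\frac{6\beta L_f^2}{Nb},
\end{equation}
holds in each of the following cases:
\begin{itemize}
\item[(a)] $\beta=5L\alpha$;
\item[(b)] $c=30L^2/(b_*N)$, and either $B\le qb_*$ or $\zeta=0$.
\end{itemize}
In case (b), with $\alpha=1/(12qL)$, $R=T/q$ and $K=qb_*$, we have
\begin{equation}\label{eq:rate}
A_T\le\frac{24L\Delta}{R}+\frac{72KG^2}{5BR}+\frac{5G^2}{4N^2K^2}+3\delta^2 .
\end{equation}
\end{corollary}

\begin{remark}[Complexities]
Let $N\le1/\epsilon$. By \eqref{eq:rate}, we get $A_T\le\epsilon^2$ with $R\asymp m\asymp\epsilon^{-2}$ and $B=K\asymp1/(N\epsilon)$. Each worker draws $O(mR(qb+b'))$ inner samples. This is $O(N^{-1}\epsilon^{-5})$ in both of the following settings.
\begin{itemize}
\item The unmodified algorithm, with any fixed $q$ and $b'=b=K$.
\item The choice $b'=qb$, with any $q$ and $b$ such that $qb=K$.
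\end{itemize}
For $b'=qb$, the tuning $B=q=(T/N^2)^{1/3}$ of \cite[Corollary 4.8]{wu} turns \eqref{eq:rate} into
\[
A_T\le\frac{24L\Delta+\frac{72}5bG^2+\frac54G^2/b^2}{(NT)^{2/3}}+3\delta^2 ,
\]
which implies the bound stated there.
\end{remark}

That corollary is claimed in \cite{wu} for $b'=b$. The proof of \cite[Lemma D.3]{wu} replaces $x^n_t-x^n_{t-1}$ by $-\alpha u^n_t$ for every $t$. When $q\mid t$, this drops the jump $\bar x_{t-1}-x^n_{t-1}$. The next theorem shows that no other proof can close the gap.

\begin{theorem}\label{thm:lower}
There are a constant $\kappa>0$ and an instance of \eqref{eq:problem} satisfying Assumptions~\ref{as:1}--\ref{as:3}, with $d=1$, $N=2$, $\delta=\zeta=0$ and $F$ attaining its minimum, for which the following holds. Run Acc-FCSG-M with the tuning of \cite[Corollary 4.8]{wu} for $b=1$, that is,
\[
T=4q^3,\qquad B=q,\qquad \alpha=\frac1{12qL},\qquad \beta=\frac5{48q^2}.
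\]
Then $A_T\ge\kappa/(qb')$ for all large $q$ and all $1\le b'\le q$.
\end{theorem}

For $b'=1$ this gives $A_T=\Omega(T^{-1/3})$, whereas \eqref{eq:wu} with this tuning would give $O(T^{-2/3})$. The latter rate requires $b'=\Omega(q)$.

\section{Conclusion}
The convergence of Acc-FCSG-M follows from one estimate on the increments of its estimator, in which averaging steps have weight $1/q$. The same weight explains why, with the momentum parameter of \cite[Corollary 4.8]{wu}, those steps need $q$ times as many samples.

\medskip\noindent\textbf{Limitation.} Like \cite{wu}, we assume bounded gradients and full participation. Theorem~\ref{thm:lower} concerns one tuning and is not a lower bound over all parameter choices. We make no claim about the theorem of \cite{stem}, which uses a different step-size schedule.

\begin{thebibliography}{99}\small
\bibitem{cheng} Z. Cheng, X. Huang, P. Wu, and K. Yuan. Momentum benefits non-IID federated learning simply and provably. \emph{ICLR}, 2024. arXiv:2306.16504.
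\bibitem{nigt} A. Cutkosky and H. Mehta. Momentum improves normalized SGD. \emph{ICML}, 2020.
\bibitem{storm} A. Cutkosky and F. Orabona. Momentum-based variance reduction in non-convex SGD. \emph{NeurIPS}, 2019.
\bibitem{mixvr} T. Dahan, B. Hamoud, R. Reshef, M. Jaggi, and K. Y. Levy. Local MixVR: Breaking the communication-sample dependence in distributed learning. arXiv:2606.01128, 2026.
\bibitem{saa} Y. Hu, X. Chen, and N. He. Sample complexity of sample average approximation for conditional stochastic optimization. \emph{SIAM Journal on Optimization}, 2020.
\bibitem{bsgd} Y. Hu, S. Zhang, X. Chen, and N. He. Biased stochastic first-order methods for conditional stochastic optimization and applications in meta learning. \emph{NeurIPS}, 2020. arXiv:2002.10790.
\bibitem{stem} P. Khanduri, P. Sharma, H. Yang, M. Hong, J. Liu, K. Rajawat, and P. K. Varshney. STEM: A stochastic two-sided momentum algorithm achieving near-optimal sample and communication complexities for federated learning. \emph{NeurIPS}, 2021. arXiv:2106.10435.
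\bibitem{murata} T. Murata and T. Suzuki. Bias-variance reduced local SGD for less heterogeneous federated learning. \emph{ICML}, 2021. arXiv:2102.03198.
\bibitem{patel} K. K. Patel, L. Wang, B. Woodworth, B. Bullins, and N. Srebro. Towards optimal communication complexity in distributed non-convex optimization. \emph{NeurIPS}, 2022.
\bibitem{hybrid} Q. Tran-Dinh, N. H. Pham, D. T. Phan, and L. M. Nguyen. A hybrid stochastic optimization framework for composite nonconvex optimization. \emph{Mathematical Programming}, 2022.
\bibitem{wu} X. Wu, J. Sun, Z. Hu, J. Li, A. Zhang, and H. Huang. Federated conditional stochastic optimization. \emph{NeurIPS}, 2023. arXiv:2310.02524.
\bibitem{xin} R. Xin, U. A. Khan, and S. Kar. A hybrid variance-reduced method for decentralized stochastic non-convex optimization. \emph{ICML}, 2021. arXiv:2102.06752.
\bibitem{yu} H. Yu, S. Yang, and S. Zhu. Parallel restarted SGD with faster convergence and less communication: Demystifying why model averaging works for deep learning. \emph{AAAI}, 2019.
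\bibitem{zhao} Y. Zhao, C. You, M. N. Dao, and Z.-Y. Peng. A momentum-based variance-reduced algorithm for federated multiobjective optimization. arXiv:2608.22945, 2026.
\end{thebibliography}

\appendix

\section{Supplementary Material}
Sums over $t$ run from $0$ to $T-1$ unless indicated. For all three algorithms, define
\[
U=\sum_t\nm{\bar v_t}^2,\qquad p_t=\frac1N\sum_nh^n(x^n_t),\qquad
\nu_t=\bar d_t-\E_t\bar d_t,\qquad e_t=\sum_{j=0}^t(1-\beta)^{t-j}\nu_j .
\]
Averaging preserves means, so \eqref{eq:alg} gives $\bar x_t=\bar x_{t-1}-\alpha\bar v_{t-1}$ and
\begin{equation}\label{eq:mean}
\bar v_0-e_0=p_0,\qquad \bar v_t-e_t=(1-\beta)(\bar v_{t-1}-e_{t-1})+\E_t\bar d_t .
\end{equation}

\subsection{Basic Lemmas}
Both lemmas in this section are standard.

\begin{lemma}\label{lem:oracle}
Each $F^n$ is $L$-smooth, and for all $x,y$,
\[
\E\|H^n(x)\|^2\le G^2,\qquad \E\|H^n(x)-H^n(y)\|^2\le L^2\|x-y\|^2,\qquad \|h^n(x)-\nabla F^n(x)\|\le\delta .
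\]
Consequently,
\begin{equation}\label{eq:bias}
\nm{p_t-\nabla F(\bar x_t)}\le\delta+L\nm{x_t^\perp}.
\end{equation}
\end{lemma}
\begin{proof}
The two factors of $H^n$ are bounded by $L_g$ and $L_f$, and they are Lipschitz with constants $S_g$ and $S_fL_g$. Hence $H^n$ is bounded by $G$ and is $L$-Lipschitz. With $g=\E_{\eta\mid\xi}\,g^n_\eta(\cdot,\xi)$ we have $\nabla F^n=\E[\nabla\hat g^\top\nabla f^n_\xi(g)]$, which is $L$-Lipschitz for the same reason. This formula also gives $\|h^n-\nabla F^n\|\le L_gS_f\,\E\|\hat g-g\|\le\delta$. For \eqref{eq:bias}, average the bounds $\|h^n(x^n_t)-\nabla F^n(\bar x_t)\|\le\delta+L\|x^n_t-\bar x_t\|$.
\end{proof}

\begin{lemma}\label{lem:basic}
For either of the choices $y_t=\bar v_t$ and $y_t=\E_t\bar v_t$,
\begin{equation}\label{eq:descent}
TA_T\le\frac{2\Delta}\alpha+L\alpha U+\sum_t\Big(\nm{y_t-\nabla F(\bar x_t)}^2-\nm{y_t}^2\Big).
\end{equation}
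Moreover,
\begin{equation}\label{eq:noise}
\sum_t\nm{e_t}^2\le\frac{G^2}{\beta BN}+\frac1\beta\sum_{t=1}^{T-1}\nm{\nu_t}^2 .
\end{equation}
\end{lemma}
\begin{proof}
By smoothness, $\E F(\bar x_{t+1})\le\E F(\bar x_t)-\alpha\E\langle\nabla F(\bar x_t),y_t\rangle+\frac12L\alpha^2\nm{\bar v_t}^2$. Use $2\langle a,y\rangle=\|a\|^2+\|y\|^2-\|y-a\|^2$ and sum over $t$ to get \eqref{eq:descent}.

The $\nu_j$ are martingale differences, so $\nm{e_t}^2=\sum_{j\le t}(1-\beta)^{2(t-j)}\nm{\nu_j}^2$. Sum over $t$ and use $\nm{\nu_0}^2\le G^2/(BN)$ to get \eqref{eq:noise}.
\end{proof}

\section{Proof for the FCSG Algorithm}
For FCSG and FCSG-M, induction in \eqref{eq:alg} gives $\nm{v_t}\le G$. At most $q-1$ steps have passed since the models last agreed, so $\nm{x_t^\perp}\le(q-1)\alpha G$. By \eqref{eq:bias},
\begin{equation}\label{eq:rho}
\nm{p_t-\nabla F(\bar x_t)}\le\rho:=\delta+(q-1)\alpha LG .
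\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:sgd}]
Apply \eqref{eq:descent} with $y_t=\E_t\bar v_t=p_t$. Since $\nm{\bar v_t}^2\le\nm{p_t}^2+G^2/N$ and $L\alpha\le1$, we get $A_T\le2\Delta/(\alpha T)+\alpha LG^2/N+\rho^2$. Finally, $\rho^2\le2\delta^2+2(q-1)^2\alpha^2L^2G^2$.
\end{proof}

\section{Proof for the FCSG-M Algorithm}
\begin{proof}[Proof of Theorem~\ref{thm:mom}]
Let $z_t=\bar v_t-e_t-\nabla F(\bar x_t)$. By \eqref{eq:mean} and \eqref{eq:rho}, $\nm{z_0}\le\rho$ and
\[
z_t=(1-\beta)\big(z_{t-1}+\nabla F(\bar x_{t-1})-\nabla F(\bar x_t)\big)+\beta\big(p_t-\nabla F(\bar x_t)\big).
\]
As $L\alpha=\beta/5$, it follows that $\nm{z_t}\le(1-\beta)\nm{z_{t-1}}+\beta(\rho+\nm{\bar v_{t-1}}/5)$. Hence
\[
\nm{z_t}\le\rho+a_t/5,\qquad\text{where } a_t=\sum_{j<t}\beta(1-\beta)^{t-1-j}\nm{\bar v_j}.
\]
These weights sum to at most $1$ over $j$ and also over $t$, so $\sum_ta_t^2\le U$ by Jensen's inequality. Therefore
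\[
\sum_t\nm{\bar v_t-\nabla F(\bar x_t)}^2\le4\Big(\sum_t\nm{e_t}^2+T\delta^2+T(q-1)^2\alpha^2L^2G^2+\frac U{25}\Big).
\]
Insert this into \eqref{eq:descent} with $y_t=\bar v_t$. The coefficient of $U$ is $L\alpha-1+4/25<0$. Conclude by \eqref{eq:noise}, using $\nm{\nu_t}^2\le\beta^2G^2/(Nb)$ for $t\ge1$.
\end{proof}

\section{Proof for the Acc-FCSG-M Algorithm}

\subsection{Proof of the Intermediate Lemma}
For $t\ge1$, put $\sigma_t=L\nm{x_t-x_{t-1}}+\beta G$. The increment
\[
d_t=(1-\beta)\big(H_t(x_t)-H_t(x_{t-1})\big)+\beta H_t(x_t)
\]
is the mean of $b_t$ single-sample families, each of norm at most $\sigma_t$ by Lemma~\ref{lem:oracle}. The $Nb_t$ vectors in these families are independent given the past. Thus
\begin{equation}\label{eq:sigma}
\nm{d_t^\perp}\le\sigma_t,\qquad \nm{\nu_t}^2\le\frac{\sigma_t^2}{Nb_t}.
\end{equation}
The first bound also holds for $t=0$ if we set $\sigma_0=\zeta$. The quantity that controls everything is
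\[
V=\sum_{t=1}^{T-1}\lambda_t\sigma_t^2,\qquad\text{where }\lambda_t=\begin{cases}1/q&\text{if }q\mid t,\\ 1&\text{otherwise.}\end{cases}
\]
It is finite, because $\nm{d_t}\le2G$ for every $t$.

\begin{lemma}\label{lem:key}
If $L\alpha q\le1/6$, then
\[
6L^2\sum_t\nm{x_t^\perp}^2\le\frac{V}{108L^2\alpha^2}+\frac{q\zeta^2}3
\qquad\text{and}\qquad
\frac79V\le2T\beta^2G^2+2L^2\alpha^2(U+4q\zeta^2).
\]
\end{lemma}
\begin{proof}
Round $r$ consists of the times $t<T$ with $rq\le t<(r+1)q$. Let $s_r$ be the sum of $\sigma_t$ over round $r$, and let $S=\sum_rs_r^2$. The numbers $1/\lambda_t$ sum to at most $2q$ over a round, so Cauchy--Schwarz gives
\begin{equation}\label{eq:S}
S\le2q\sum_{t=0}^{T-1}\lambda_t\sigma_t^2=2qV+2\zeta^2 .
\end{equation}

At the start of a round, $v_t^\perp=d_t^\perp$ and $x_t^\perp=0$. At its other times, $v_t^\perp=(1-\beta)v_{t-1}^\perp+d_t^\perp$ and $x_t^\perp=x_{t-1}^\perp-\alpha v_{t-1}^\perp$. By the triangle inequality, throughout round $r$,
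\[
\nm{v_t^\perp}\le s_r,\qquad \nm{x_t^\perp}\le\alpha qs_r .
\]
Hence $6L^2\sum_t\nm{x_t^\perp}^2\le6L^2\alpha^2q^3S\le qS/6$. The first claim follows from \eqref{eq:S} and $q^2\le1/(36L^2\alpha^2)$.

For $t$ in round $r$, write
\[
\nm{x_{t+1}-x_t}^2=\alpha^2\nm{\bar v_t}^2+\nm{x_{t+1}^\perp-x_t^\perp}^2 .
\]
At each of the at most $q-1$ local steps, the last term is at most $\alpha^2s_r^2$. At the averaging step it equals $\nm{x_t^\perp}^2\le\alpha^2q^2s_r^2$, but there $\lambda_{t+1}=1/q$. Its weighted sum over the round is therefore at most $2q\alpha^2s_r^2$. This gives
\[
V\le2T\beta^2G^2+2L^2\sum_{t=1}^{T-1}\lambda_t\nm{x_t-x_{t-1}}^2\le2T\beta^2G^2+2L^2\alpha^2(U+2qS).
\]
Substitute \eqref{eq:S}. The coefficient of $V$ on the right is $8L^2\alpha^2q^2\le2/9$, which proves the second claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:acc}}
\begin{proof}
Here $\E_t\bar d_t=p_t-(1-\beta)p_{t-1}$, so \eqref{eq:mean} gives $\bar v_t=p_t+e_t$. By \eqref{eq:bias} and Cauchy--Schwarz with $\frac12+\frac13+\frac16=1$,
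\[
\nm{\bar v_t-\nabla F(\bar x_t)}^2\le2\nm{e_t}^2+3\delta^2+6L^2\nm{x_t^\perp}^2 .
\]
We have $1/b_t\le\lambda_t/b_*$ for $t\ge1$, and $\beta Nb_*\ge30L^2\alpha^2$. So \eqref{eq:noise} and \eqref{eq:sigma} give
\[
2\sum_t\nm{e_t}^2\le\frac{2G^2}{\beta BN}+\frac{V}{15L^2\alpha^2}.
\]
Now apply the two claims of Lemma~\ref{lem:key} in turn, noting that $\frac1{15}+\frac1{108}\le\frac7{90}$:
\begin{align*}
\sum_t\nm{\bar v_t-\nabla F(\bar x_t)}^2
&\le\frac{2G^2}{\beta BN}+3T\delta^2+\frac{q\zeta^2}3+\frac{7V}{90L^2\alpha^2}\\
&\le\frac{2G^2}{\beta BN}+3T\delta^2+\frac{6q\zeta^2}5+\frac{T\beta^2G^2}{5L^2\alpha^2}+\frac U5 .
\end{align*}
Insert this into \eqref{eq:descent} with $y_t=\bar v_t$. The coefficient of $U$ is $L\alpha-1+1/5<0$, and $\beta^2/\alpha^2=c^2\alpha^2$. This proves \eqref{eq:main}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:wu}}
\begin{proof}
Since $b_*\ge1/q$, we have $\beta\le5/6$ in both cases.

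(a) We may assume $q\le T$, since otherwise replacing $q$ by $T$ leaves $\bar x_0,\dots,\bar x_T$ unchanged. As $c=5L/\alpha\ge30qL^2$, Theorem~\ref{thm:acc} applies. The last term of \eqref{eq:main} is at most $\frac65G^2\le25G^2=c^2\alpha^2G^2/L^2$, so \eqref{eq:wu} follows.

(b) If $B\le qb_*$, then $\beta BN\le30L^2\alpha^2q\le5/(6q)$. So under either hypothesis the last term of \eqref{eq:main} is at most $G^2/(\beta BNT)$. This gives \eqref{eq:wu} with $1/5$ in place of $13/6$ and without its last term. Substituting $\alpha=1/(12qL)$ and $\beta=5/(24qKN)$ gives \eqref{eq:rate}.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}
None of the proofs above depends on this section. In the example, the first averaging jump puts noise of order $1/\sqrt{b'}$ into the estimator, and that noise takes order $q^2$ steps to decay.

\begin{proof}
Let $\gamma=1/200$ and
\[
\phi(x)=\max\{-1,\min\{1,x/24\}\},\qquad \psi(x)=\gamma\max\{0,\,2-|x-30|\}.
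\]
Take $g^n_\eta(x,\xi)=x$, $(f^1_\xi)'=\phi+\xi\psi$ with $\xi$ uniform on $\{1,2\}$, and $(f^2_\xi)'=\phi$. Then $F'=\phi+\frac34\psi$, so $F$ is minimal at $0$. The assumptions hold with $L_g=1$, $L_f=2$, $S_f=1/24$, $S_g=1/48$ and $\sigma_g=0$. Thus $L=1/12$ and $\alpha=1/q$. Start at $x_0=32$, so that $v_0=(1,1)$ and $\zeta=0$.

Let $\xi_t\in[1,2]$ be the mean of worker 1's draws at time $t$, and let $w^n_t=v^n_t-\phi(x^n_t)$. Then $w_0=0$, and \eqref{eq:alg} becomes
\begin{equation}\label{eq:w}
w_t=(1-\beta)\big[W_tw_{t-1}+(W_t-I)\phi(x_{t-1})\big]+(\xi_tk_t,0),\qquad
k_t=\psi(x^1_t)-(1-\beta)\psi(x^1_{t-1}).
\end{equation}
Assume $q$ is large. Steps 1--4 hold for every outcome, with absolute implied constants.

\emph{Step 1: $|w^n_t|\le0.1$ for $t\le5q$.} Suppose this holds before time $t$. For $j\le t$ we then have
\[
26.5\le32-1.1j/q\le x^n_j\le32-0.9j/q,
\]
and $\phi=1$ in this range. The two models are never more than $0.2$ apart, so each averaging jump is at most $0.1$. The path of worker 1 therefore has length at most $5.5+0.5=6$. By \eqref{eq:w},
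\[
|w^n_t|\le2\sum_{j=1}^t|k_j|\le12\gamma+20q\beta\gamma<0.1 .
\]

\emph{Step 2: for $t\ge5q$, $|w^n_t|\le0.1$ and $-24\le x^n_t\le\max\{24,\,32-0.9t/q\}$.} We use induction again. The map $x\mapsto x-\alpha\phi(x)$ is nondecreasing and $1$-Lipschitz. By monotonicity, the bounds at time $t$ give the position bounds at time $t+1$. The positions stay below $28$, so $k_{t+1}=0$. Hence $\bar w_{t+1}=(1-\beta)\bar w_t$, and $w_{t+1}=(1-\beta)w_t$ at local steps.

For averaging steps, consider a round starting at $\tau\ge5q$. The Lipschitz property gives $|x^1_t-x^2_t|\le|w^1_\tau-w^2_\tau|$ throughout the round. So \eqref{eq:w} gives $|w^1_{\tau+q}-w^2_{\tau+q}|\le|w^1_\tau-w^2_\tau|$. Since $\max_n|w^n|=|\bar w|+\frac12|w^1-w^2|$, the bound on $w$ holds at time $\tau+q$ too.

\emph{Step 3: $F'(\bar x_t)=-e_t+O(1/q)$ for $t\ge q^2$.} For $t\ge9q$ both models lie in $[-24,24]$, where every sample gradient equals $x/24$. Thus $p_t=F'(\bar x_t)=\bar x_t/24$. The identity $\bar v_t=p_t+e_t$, which holds for any tuning, gives $e_t=\bar w_t$. It follows that
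\[
\bar v_{t+1}=\Big(1-\frac1{24q}\Big)\bar v_t-\beta\bar w_t .
\]
So $|F'(\bar x_t)+e_t|=|\bar v_t|\le1.1\,(1-\frac1{24q})^{t-9q}+2.4q\beta=O(1/q)$ for $t\ge q^2$.

\emph{Step 4: $k_q\le-\gamma^2/4+O(1/q)$.} Up to time $q$ the models lie in $[30,32]$, where $\psi(x)=\gamma(32-x)$. For $1\le t<q$, induction in \eqref{eq:w} gives
\[
w^2_t=0,\qquad k_t\ge\gamma\alpha(1+w^1_{t-1})\ge\gamma/q,\qquad w^1_t\ge(1-\beta)^t\gamma t/q .
\]
Hence $x^2_{q-1}-x^1_{q-1}=\frac1q\sum_{t=0}^{q-2}w^1_t\ge\gamma/2-O(1/q)$. Averaging then gives $x^1_q-x^1_{q-1}\ge\gamma/4-O(1/q)$. The claim follows because $k_q=-\gamma(x^1_q-x^1_{q-1})+\beta\psi(x^1_{q-1})$.

\emph{Step 5: conclusion.} We have $\nu_q=\frac12(\xi_q-\frac32)k_q$, where $\xi_q$ is independent of $k_q$ and has variance $1/(4b')$. For $q^2\le t<2q^2$ we have $(1-\beta)^t\ge3/4$. Since the $\nu_j$ are orthogonal, Step 4 gives
\[
\nm{e_t}\ge\frac34\nm{\nu_q}\ge\frac{3\gamma^2/64-O(1/q)}{\sqrt{b'}} .
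\]
As $b'\le q$, Step 3 yields $\nm{F'(\bar x_t)}\ge\gamma^2/(25\sqrt{b'})$ at these $q^2$ times, once $q$ is large. Summing the squares and dividing by $T=4q^3$ gives $A_T\ge\gamma^4/(2500\,qb')$.
\end{proof}

\end{document}
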